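\documentclass[12pt]{amsart}
\usepackage{amsmath, amsthm, amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title[A sharp lower bound in a fixed duration pursuit game]
{A sharp lower bound for finite teams\\ in a fixed duration pursuit game\\
with geometric and integral constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{differential game; group pursuit; geometric constraint; integral constraint; value of the game}

\begin{abstract}
We study a simple motion game of fixed duration in $\ell_2$. The evader has an integral constraint, each of finitely many pursuers has a geometric or an integral constraint, and the payoff is the final distance to the nearest pursuer. We prove an explicit lower bound $\omega$ for the payoff that the evader can guarantee. It improves the usual bound $\gamma$ given by the attainability domains. If the pursuers form groups of identical players, each group equidistant from the evader and containing it in its convex hull, then $\omega$ is the value of the game, for all speeds, resources and distances. For arbitrary initial positions, $\omega$ is the limit of the upper and lower values when every pursuer is repeated $m$ times and $m\to\infty$, whereas infinitely many copies give the value $\gamma$. An example with four pursuers shows that $\omega$ is not the value for every finite team.
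\end{abstract}
\maketitle

\section{Introduction and Preliminaries}

Finding the value and the optimal strategies of a pursuit game is a basic problem of the theory developed by Isaacs \cite{isa}, Petrosyan \cite{pet}, Subbotin and Chentsov \cite{sub} and others. For games of fixed duration with many pursuers, a standard candidate for the value is a covering radius $\gamma$. This is the infimum of the amounts by which the attainability domains of the pursuers can be enlarged so as to cover that of the evader.

Under suitable hypotheses, formulas of this kind were obtained in Hilbert space by Ibragimov \cite{ibr1} for geometric constraints, and by Ibragimov and Salimi \cite{ibr2}, Ibragimov et al.\ \cite{ibr3} and Salimi and Ferrara \cite{sf} for integral constraints. Ukhobotov and Gushchin \cite{ukh} study one pursuer with both constraints against an evader with a geometric constraint.

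In the preprint \cite{sal}, Salimi, Ibragimov, Siegmund and Sharifi let pursuers of both kinds chase an evader with an integral constraint. Their Theorem 4.1 states that the value is again $\gamma$, under a half-space assumption on the initial positions and a lower bound on the speeds. However, the strategy in their Lemma 3.2 violates the geometric constraint when the evader moves fast, and Example \ref{ex1} below shows that the theorem fails as stated. (According to its abstract, the journal version gives the evader a geometric constraint. We do not consider that game.) Recently Adamu, Badakaya and Salimi \cite{ada} obtained $\gamma$ for pursuers with geometric constraints against an evader with an integral constraint. Their strategy \cite[(22)]{ada} uses the evader's control on the whole time interval, so it needs the terminal position in advance.

Here we ask how well a finite team can do in the game of \cite{sal} without knowing the future. The attainability domains do not record \emph{when} the evader spends its resource, and this turns out to matter. A slow pursuer can recover from an early dash of the evader more easily than from a moderately late one. A fast pursuer, or one with an integral constraint, does better against late dashes. Optimizing over the time of one dash gives a lower bound $\omega\ge\gamma$, in the spirit of a step of the method of programmed iterations \cite{sub}.

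Our main work is to show that this bound is sharp. For the teams that we call balanced, we construct strategies that hold every motion of the evader to $\omega$. For an arbitrary finite team, the same is possible up to any given error once each pursuer is repeated sufficiently often. Thus $\omega$ is the best lower bound for finite teams that, like $\gamma$, is unchanged when pursuers are repeated.

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $\ell_2$, and $a_+=\max\{a,0\}$. Section 2 defines the game and the number $\omega$. Section 3 treats an auxiliary game in which two pursuers share the early and the late dashes. Section 4 contains the main theorem and three examples.

\section{Formulation of the Problem}

Fix $\theta>0$. On $[0,\theta]$ the pursuers $P_n$ and the evader $E$ move in $\ell_2$ according to
\begin{equation}\label{game}
\begin{array}{llll}
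(P_n):&\dot x_n=u_n(t),& x_n(0)=x_{n0},& n\in I\cup J,\\[1ex]
(E):&\dot y=v(t),& y(0)=0.&
\end{array}
\end{equation}
The sets $I$ and $J$ are disjoint and their union is nonempty. They are finite unless we say otherwise.

\begin{definition}[Admissible controls]
Let $\rho_n,\sigma>0$. Measurable controls are \emph{admissible} if
\[
\|u_i\|_{L_2}\le\rho_i\quad(i\in I),\qquad
\|u_j\|_{L_\infty}\le\rho_j\quad(j\in J),\qquad
\|v\|_{L_2}\le\sigma .
\]
We call $P_i$, $i\in I$, an \emph{integral pursuer} and $P_j$, $j\in J$, a \emph{geometric pursuer}.
\end{definition}

\begin{definition}[Strategies and value]
A \emph{strategy of $P_n$} is a map $U_n$ from admissible controls $v$ to admissible controls $u_n$ such that, for every $t$, the restriction of $u_n$ to $[0,t]$ depends only on that of $v$.

A \emph{strategy $V$ of $E$} consists of a finite partition of $[0,\theta]$ and a rule that chooses the control on each interval from the motions observed up to its left endpoint. The resulting control must always be admissible.

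The \emph{upper} and \emph{lower values} are
\[
\Gamma_1=\inf_{(U_n)}\sup_v\,\inf_n\|x_n(\theta)-y(\theta)\|,\qquad
\Gamma_2=\sup_V\inf_{(u_n)}\inf_n\|x_n(\theta)-y(\theta)\|.
\]
If they coincide, their common value is the \emph{value of the game}. Strategies attaining the outer extrema are \emph{optimal}.
\end{definition}

Strategies of the two sides determine a unique play, interval by interval. Hence $\Gamma_2\le\Gamma_1$. The pursuers' strategies $U_n(t,x_n,y,v)$ of \cite{sal} generate strategies in our sense, so our lower bounds apply to them. The strategies that we construct also use memory.

Put $R_i=\rho_i\sqrt\theta$ for $i\in I$ and $R_j=\rho_j\theta$ for $j\in J$. The covering radius of \cite{sal} is
\[
\gamma=\sup_{\|z\|\le\sigma\sqrt\theta}\ \inf_n\big(\|z-x_{n0}\|-R_n\big)_+ .
\]
For $d,e\ge0$ and $0<s\le\theta$ define nonnegative numbers $\mu_n(d,e,s)$ by
\begin{align}
\mu_j(d,e,s)&=\Big(\sqrt{(d-\rho_j(\theta-s))_+^2+es}-\rho_js\Big)_+, && j\in J,\label{muj}\\
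\mu_i(d,e,s)^2&=\max_{\kappa\ge0}\ \kappa\Big(\frac{d^2}{\theta+\kappa}+\frac{es}{s+\kappa}-\rho_i^2\Big), && i\in I.\label{mui}
\end{align}
As Lemma \ref{dash} will show, $P_n$ misses by at least $\mu_n(d,e,s)$ if the evader heads for a point at distance $d$ from $x_{n0}$ and spends the energy $e$ on an orthogonal dash during the last $s$ units of time. Set
\begin{equation}\label{omega}
\omega=\sup_{\|z\|\le\sigma\sqrt\theta}\ \max_{0<s\le\theta}\ \min_n\ 
\mu_n\Big(\|z-x_{n0}\|,\ \sigma^2-\frac{\|z\|^2}{\theta},\ s\Big).
\end{equation}
The functions $\mu_n$ are continuous, they are at least $(d-R_n)_+$, and they tend to $(d-R_n)_+$ as $s\to0$. Therefore the maximum over $s$ exists and $\omega\ge\gamma$. For $i\in I$ the function $\mu_i$ is nondecreasing in $s$.

\begin{definition}[Balanced teams]
A finite team is \emph{balanced} if it can be divided into groups such that, in each group, the pursuers have the same kind of constraint, the same $\rho_n$ and the same distance $\|x_{n0}\|$, and the convex hull of their initial positions contains $0$.
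\end{definition}

For example, a group may be an antipodal pair, a regular polygon or simplex centred at the evader, or one pursuer starting at the evader's position. No relation between different groups is required.

\section{An Auxiliary Game}

Fix numbers $e\ge0$ and $d_n\ge0$. In the auxiliary game the evader chooses $v$ with $\|v\|_{L_2}^2\le e$. The pursuer $P_n$ chooses, without anticipation, a tracking velocity $c_n(t)\in\ell_2$ and an approach speed $p_n(t)\ge0$ such that $(\|c_n\|^2+p_n^2)^{1/2}$ satisfies its constraint. Its miss is
\[
M_n=\bigg(\Big\|\int_0^\theta(v-c_n)\,dt\Big\|^2+\Big(d_n-\int_0^\theta p_n\,dt\Big)_+^2\bigg)^{1/2}.
\]
One may think of $P_n$ as starting at height $d_n$ above the space in which the evader moves.

Fix $l>0$ and let
\[
S_n=\{s\in(0,\theta]:\mu_n(d_n,e,s)\le l\}.
\]
We shall prove that the pursuers can guarantee $\min_nM_n\le l$ whenever these sets cover $(0,\theta]$.

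In Lemmas \ref{track}--\ref{abrupt} we assume $e>0$. Write $f(t)=\|v(t)\|$ and
\[
b(t)=\Big((\theta-t)\Big(e-\int_0^tf^2\Big)\Big)^{1/2}.
\]
This is the radius of the ball that the evader can still reach at time $t$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{nest}
\int_{t_0}^tf+b(t)\le b(t_0)\qquad\text{for }t_0\le t.
\end{equation}
For $\kappa>0$ put
\[
q(t)=\max_{0\le t'\le t}\frac{b(t')}{\theta-t'+\kappa},\qquad Q=q(\theta)>0 .
\]
Since $b(\theta)=0$, the maximum $Q$ is attained at some $\hat t<\theta$. Let $\hat s=\theta-\hat t$.

\begin{lemma}\label{track}
There is a nonanticipative map $v\mapsto c$ such that $\|c(t)\|\le q(t)$ a.e., $\|\int_0^\theta(v-c)\|\le\kappa Q$, and
\begin{equation}\label{jensen}
\int_0^{\hat t}\Psi(\|c\|)\le\int_0^{\hat t}\Psi(f)
\end{equation}
for every nondecreasing convex $\Psi:[0,\infty)\to[0,\infty)$. Moreover,
\begin{equation}\label{energy}
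\int_0^\theta\|c\|^2\le e+Q^2T-\frac{Q^2(T+\kappa)^2}{T}\qquad\text{for every }T\ge\hat s .
\end{equation}
\end{lemma}

\begin{proof}
We follow the evader's trail with the speed limit $q$. Let $Y(t)=\int_0^tf$ and write $\int_0^tv=\Phi(Y(t))$, where $\Phi$ is $1$-Lipschitz. As in Skorokhod's reflection formula \cite{sko}, put
\[
X(t)=\min_{0\le t'\le t}\Big(Y(t')+\int_{t'}^tq\Big),\qquad c(t)=\frac{d}{dt}\Phi(X(t)).
\]
Then $X(0)=0$, $X\le Y$ and $0\le\dot X\le q$, with $\dot X=q$ wherever $X<Y$. Hence $c$ is nonanticipative and $\|c\|\le\dot X\le q$.

Consider a component of $\{X<Y\}$ with left endpoint $t_0$. For $t$ in this component, \eqref{nest} gives
\[
Y(t)-X(t)+b(t)\le b(t_0)-q(t_0)(t-t_0)\le q(t_0)(\theta-t+\kappa).
\]
If $X(\theta)<Y(\theta)$ we may take $t=\theta$. So in all cases
\[
\Big\|\int_0^\theta(v-c)\Big\|\le Y(\theta)-X(\theta)\le\kappa Q .
\]
We also get $b(t)<q(t_0)(\theta-t+\kappa)$ on the component. Thus $q$ is constant there, and the component does not contain $\hat t$.

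It follows that on each component contained in $[0,\hat t\,]$ the function $\dot X$ is constant and equals the mean of $f$. Almost everywhere on $\{X=Y\}$ we have $\dot X=f$. Jensen's inequality now gives \eqref{jensen}.

Finally, $\int_0^{\hat t}f^2=e-Q^2(\hat s+\kappa)^2/\hat s$. Therefore
\[
\int_0^\theta\|c\|^2\le\int_0^{\hat t}f^2+Q^2\hat s
=e-Q^2\Big(2\kappa+\frac{\kappa^2}{\hat s}\Big)\le e-Q^2\Big(2\kappa+\frac{\kappa^2}{T}\Big),
\]
which is \eqref{energy}.
\end{proof}

We now define the strategy of a geometric pursuer $P_j$. Write $\rho=\rho_j$ and take $\kappa=l/\rho$. The pursuer uses the control $c$ of Lemma \ref{track} and $p=(\rho^2-\|c\|^2)^{1/2}$ as long as $q(t)\le\rho$, and stops afterwards. To analyse this strategy, put
\begin{gather*}
\delta=d_j-\rho\theta,\qquad G(s,r)=\sqrt{(l+\rho s)^2-r^2}-\rho s,\\
\chi(u)=\frac1{\rho+\sqrt{\rho^2-u^2}},\qquad \psi(u)=\rho-\sqrt{\rho^2-u^2}=u^2\chi(u).
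\end{gather*}
The function $\chi$ is increasing and convex on $[0,\rho]$. By \eqref{muj},
\begin{equation}\label{Sj}
s\in S_j\quad\Longleftrightarrow\quad \sqrt{es}\le l+\rho s\ \text{ and }\ \delta\le G(s,\sqrt{es}).
\end{equation}
If $Q\le\rho$, then $M_j^2\le\kappa^2Q^2+(\delta+\int_0^\theta\psi(\|c\|))_+^2$. Also, for every $T>0$,
\[
\sqrt{l^2-\kappa^2Q^2}=\kappa\sqrt{\rho^2-Q^2}=G(T,Q(T+\kappa))+T\psi(Q).
\]
Consequently $M_j\le l$ whenever $Q\le\rho$ and, for some $T>0$,
\begin{equation}\label{win}
\delta+\int_0^\theta\psi(\|c\|)-T\psi(Q)\le G(T,Q(T+\kappa)).
\end{equation}

Let $s_j=s_j(v)$ be the largest $s\in(0,\theta]$ with $\sqrt{es}\ge Q(s+\kappa)$. This inequality holds at $\hat s$, and $\sqrt{e\theta}=b(0)\le Q(\theta+\kappa)$. Hence $s_j$ exists and
\begin{equation}\label{sj}
s_j\ge\hat s,\qquad \sqrt{es_j}=Q(s_j+\kappa).
\end{equation}
The next lemma says that, for $P_j$, the motion $v$ is no worse than a single dash of duration $s_j$.

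\begin{lemma}\label{geo}
Let $j,k\in J$.

{\rm(a)} If $s_j\in S_j$, then $M_j\le l$.

{\rm(b)} If $\rho_k\ge\rho_j$, then $s_k\le s_j$.
\end{lemma}

\begin{proof}
(a) By \eqref{Sj} and \eqref{sj} we have $Q\le\rho$. With $T=s_j$, inequality \eqref{energy} reads $\int\|c\|^2\le Q^2T$. Hence $\int\psi(\|c\|)\le\chi(Q)Q^2T=T\psi(Q)$, and \eqref{win} follows from \eqref{Sj}.

(b) Let $\kappa'\le\kappa$ and $Q'$ be the quantities belonging to $P_k$. For $s_j<s\le\theta$ we have $s>\hat s$, and so
\[
Q'\ge\frac{b(\hat t\,)}{\hat s+\kappa'}=Q\,\frac{\hat s+\kappa}{\hat s+\kappa'}
\ge Q\,\frac{s+\kappa}{s+\kappa'}>\frac{\sqrt{es}}{s+\kappa'} .
\]
Thus $s_k\le s_j$.
\end{proof}

Lemma \ref{geo} lets two geometric pursuers divide the evader's motions between them. A geometric and an integral pursuer need a different division. Suppose that $4l^2/e\le s_*\le\theta$, and define $\beta>0$ by
\[
\sqrt{es_*}=l+\beta s_* .
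\]
Then $\beta\ge\frac12\sqrt{e/s_*}$, so $\sqrt{es}-\beta s$ is strictly decreasing for $s\ge s_*$. In particular,
\begin{equation}\label{dec}
\sqrt{es}<l+\beta s\qquad\text{for }s>s_* .
\end{equation}
The continuous function
\[
\Lambda(t)=\int_0^t(f-\beta)_++\big(b(t)-\beta(\theta-t)\big)_+
\]
therefore satisfies $\Lambda(0)\le l$. We call $v$ \emph{mild} if $\Lambda<l$ on $[0,\theta]$, and \emph{abrupt} otherwise.

\begin{lemma}\label{mild}
If $j\in J$ and $[s_*,\theta]\subset S_j$, then $M_j\le l$ for every mild $v$.
\end{lemma}

\begin{proof}
By Lemma \ref{geo}(a) we may assume $s_j<s_*$. Then $Q(s_*+\kappa)>l+\beta s_*$. Since $s_*\in S_j$, we have $\beta\le\rho$. Hence $l\ge\beta\kappa$ and $Q>\beta$. Put
\[
T=\frac{l-\kappa Q}{Q-\beta},\qquad\text{so that}\qquad Q(T+\kappa)=l+\beta T,\quad T<s_* .
\]
From \eqref{jensen} and $\Lambda(\hat t\,)<l$ we obtain
\begin{equation}\label{excess}
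\int_0^\theta(\|c\|-\beta)_+\le\int_0^{\hat t}(f-\beta)_++(Q-\beta)\hat s
=\Lambda(\hat t\,)-\kappa Q<(Q-\beta)T .
\end{equation}
In particular $T>\hat s>0$, and so $Q<\rho$.

Let $\alpha=\chi(\beta)$. Since $\chi$ is increasing and convex, for $0\le u\le Q$ we have
\[
\psi(u)-\alpha u^2=u^2\big(\chi(u)-\chi(\beta)\big)\le\frac{(u-\beta)_+}{Q-\beta}\big(\psi(Q)-\alpha Q^2\big).
\]
Integrating this with $u=\|c\|$ and using \eqref{energy} and \eqref{excess}, we get
\[
\int_0^\theta\psi(\|c\|)-T\psi(Q)\le\alpha e-\alpha\frac{(l+\beta T)^2}{T}.
\]
Hence \eqref{win} holds provided that
\[
\delta+\alpha e\le H(T),\qquad\text{where}\quad H(s)=G(s,l+\beta s)+\alpha\frac{(l+\beta s)^2}{s}.
\]
By \eqref{Sj} we have $\delta+\alpha e\le H(s_*)$. It remains to show that $H$ is nonincreasing.

Put $A=\sqrt{\rho^2-\beta^2}>0$, $C=l(\rho-\beta)$ and $\tau=1/s$. Since $\alpha\beta^2=\rho-A$,
\[
H=\sqrt{A^2s^2+2Cs}-As+2\alpha l\beta+\frac{\alpha l^2}{s}
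=\frac{2C}{A+\sqrt{A^2+2C\tau}}+2\alpha l\beta+\alpha l^2\tau .
\]
Therefore
\[
\frac{dH}{d\tau}\ge\alpha l^2-\frac{C^2}{2A^3}
=l^2\Big(\frac1{\rho+A}-\frac{\rho-\beta}{2A(\rho+\beta)}\Big)\ge0,
\]
because $\rho-\beta\le A\le\rho$.
\end{proof}

\begin{lemma}\label{abrupt}
Let $i\in I$.

{\rm(a)} If $\theta\in S_i$, then $P_i$ has a strategy with $M_i\le l$ for every $v$.

{\rm(b)} If $s_*\in S_i$, then $P_i$ has a strategy with $M_i\le l$ for every abrupt $v$.
\end{lemma}

\begin{proof}
Let $s=\theta$ in (a) and $s=s_*$ in (b). Let $\kappa\ge0$ attain the maximum in \eqref{mui}, and put
\[
p=\frac{d_i}{\theta+\kappa},\qquad a=\frac{\sqrt{es}}{s+\kappa}.
\]
At $\kappa$, the derivative of the maximized function is $p^2\theta+a^2s-\rho_i^2$. It is nonpositive, and it vanishes if $\kappa>0$. Hence
\[
p^2\theta+a^2s\le\rho_i^2,\qquad \kappa^2(p^2+a^2)=\mu_i(d_i,e,s)^2\le l^2 .
\]
The pursuer uses the constant approach speed $p$, for which $d_i-p\theta=\kappa p$. It suffices to construct a nonanticipative $c$ such that, for the controls $v$ in question,
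\begin{equation}\label{goal}
\|c\|_{L_2}\le a\sqrt s,\qquad\Big\|\int_0^\theta(v-c)\Big\|\le\kappa a .
\end{equation}
Against other controls the pursuer stops if its resource runs out. In case (a) we take $c=\theta v/(\theta+\kappa)$.

In case (b), let $t_1$ be the first time at which $\Lambda=l$. Put $g=f$ up to $t_1$ and $g=b(t_1)/(\theta-t_1)$ afterwards, and let
\[
w=\frac{\beta\,v}{\max\{\beta,g\}} .
\]
Let $v$ be abrupt. Then $\int_0^\theta g^2\le e$ and $\int_0^\theta(g-\beta)_+=l$. On $(t_1,\theta]$ the function $g$ is constant, and the integrals of $f$ and $f^2$ are at most those of $g$ and $g^2$. Hence
\[
\int_0^\theta\|v-w\|\le l,\qquad\int_0^\theta\|w\|^2\le\int_0^\theta\min\{g,\beta\}^2 .
\]
Let $T>0$ be the measure of $\{g>\beta\}$. Integrating $g$ over this set gives $l+\beta T\le\sqrt{eT}$, so $T\le s_*$ by \eqref{dec}. Consequently
\[
\int_0^\theta\min\{g,\beta\}^2=\int_0^\theta g^2-2\beta l-\int_0^\theta(g-\beta)_+^2
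\le e-2\beta l-\frac{l^2}{s_*}=\beta^2s_* .
\]
Now take $\nu=\kappa a/l\in[0,1]$ and $c=\nu w+(1-\nu)v$. The second inequality in \eqref{goal} is immediate. The first follows from
\[
\sqrt{s_*}\,\|c\|_{L_2}\le\nu\beta s_*+(1-\nu)\sqrt{es_*}=\sqrt{es_*}-\kappa a=as_* .\qedhere
\]
\end{proof}

\begin{lemma}\label{aux}
Let $e\ge0$ and suppose that the sets $S_n$ cover $(0,\theta]$. Then there are strategies of at most two of the pursuers such that, for every $v$, one of these pursuers has $M_n\le l$.
\end{lemma}

\begin{proof}
If $e=0$, some pursuer has $d_n-R_n\le l$, and it approaches at the constant speed $R_n/\theta$. Let $e>0$ and put $s_0=4l^2/e$.

The sets $S_n$ are closed in $(0,\theta]$. Call $S_n$ \emph{initial} if $s\in S_n$ implies $(0,s]\subset S_n$. The set of an integral pursuer is initial.

For $j\in J$ let $D(s)=(l+\rho_js)^2-es$. By \eqref{Sj}, $s\in S_j$ means that $D(s)\ge0$ and $\delta\le\sqrt{D(s)}-\rho_js$. We have
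\[
(D')^2-4\rho_j^2D=e(e-4\rho_jl).
\]
Call $P_j$ \emph{fast} if $4\rho_jl\ge e$, and \emph{slow} otherwise. For a fast pursuer, $D\ge0$ and $|(\sqrt D)'|\le\rho_j$ wherever $D>0$. So $S_j$ is initial. For a slow pursuer, the convex quadratic $D$ is negative at $s_0$, and $|(\sqrt D)'|>\rho_j$ wherever $D>0$. So every $s\in S_j$ satisfies
\begin{equation}\label{slow}
s<s_0\ \text{ and }\ (0,s]\subset S_j,\qquad\text{or}\qquad s>s_0\ \text{ and }\ [s,\theta]\subset S_j .
\end{equation}

If some $S_n$ equals $(0,\theta]$, then $P_n$ succeeds alone, by Lemma \ref{geo}(a) or Lemma \ref{abrupt}(a). Otherwise $\theta$ belongs only to sets of slow pursuers, and $\theta>s_0$. The point $s_0$ belongs to the set of an integral or a fast pursuer. Let $S_n=(0,s_*]$ be the largest of the sets of such pursuers, so that $s_0\le s_*<\theta$. The interval $(s_*,\theta]$ is covered by the finitely many closed sets of the slow pursuers. By \eqref{slow}, one of them, $S_j$, contains $[s_*,\theta]$.

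If $n\in J$, then $\rho_n>\rho_j$, and $s_n\le s_j$ by Lemma \ref{geo}(b). Hence $s_n\in S_n$ or $s_j\in S_j$, and Lemma \ref{geo}(a) applies. If $n\in I$, then $P_j$ succeeds against mild controls by Lemma \ref{mild}, and $P_n$ succeeds against abrupt ones by Lemma \ref{abrupt}(b).
\end{proof}

\section{Main Result}

We return to the game \eqref{game}. A \emph{copy} of a pursuer is a further pursuer with the same constraint and the same initial position. Adding copies changes neither $\gamma$ nor $\omega$.

\begin{theorem}\label{main}
Consider a finite team of pursuers, and let $\omega$ be given by \eqref{omega}.

{\rm(a)} We have $\Gamma_2\ge\omega\ge\gamma$.

{\rm(b)} If the team is balanced, then the game has the value
\begin{equation}\label{value}
\omega=\max_{0<s\le\theta}\ \min_n\ \mu_n\big(\|x_{n0}\|,\sigma^2,s\big).
\end{equation}
The evader has an optimal strategy in which it waits and then moves with constant velocity. If $\omega>0$, the pursuers have optimal strategies in which at most two groups move.

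{\rm(c)} Let the initial positions be arbitrary points of a linear subspace of dimension $k\ge1$. If each pursuer is replaced by $m\ge2$ copies, then
\[
\omega\le\Gamma_2\le\Gamma_1\le\omega+\frac{2\sigma\sqrt\theta}{m^{1/k}-1}.
\]
If each pursuer is replaced by countably infinitely many copies, then the game has the value $\gamma$.
\end{theorem}

We need two more lemmas. The first estimates the miss after an orthogonal dash. The second transfers auxiliary strategies to a group by means of the classical strategy of parallel approach (see \cite{pet,ibr1}).

\begin{lemma}\label{dash}
Let $x_n$ be an admissible motion of $P_n$, and let $z\in\ell_2$, $e\ge0$ and $0<s\le\theta$. If $h$ is a unit vector orthogonal to $z-x_n(\theta-s)$, then
\[
M:=\|z+\sqrt{es}\,h-x_n(\theta)\|\ge\mu_n(\|z-x_{n0}\|,e,s).
\]
\end{lemma}

\begin{proof}
Let $t=\theta-s$. The squared distance from $x_n(t)$ to $z+\sqrt{es}\,h$ is $\|z-x_n(t)\|^2+es$. For $n\in J$ the claim follows, since $P_n$ travels at most $\rho_nt$ before time $t$ and at most $\rho_ns$ afterwards.

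Let $n\in I$. For $t'\le t''$, $\lambda>0$ and $w\in\ell_2$, the Cauchy--Schwarz inequality gives
\[
\int_{t'}^{t''}\|u_n\|^2+\frac{\|w-x_n(t'')\|^2}{\lambda}\ge\frac{\|w-x_n(t')\|^2}{t''-t'+\lambda}.
\]
Let $\kappa>0$ and $0\le t_0\le t$. We apply this on $[t,\theta]$ with $\lambda=\kappa$ and $w=z+\sqrt{es}\,h$, and then on $[t_0,t]$ with $\lambda=s+\kappa$ and $w=z$. The result is
\begin{equation}\label{LQ}
\int_{t_0}^\theta\|u_n\|^2+\frac{M^2}{\kappa}\ge\frac{\|z-x_n(t_0)\|^2}{\theta-t_0+\kappa}+\frac{es}{s+\kappa}.
\end{equation}
Taking $t_0=0$ and comparing with \eqref{mui} proves the claim.
\end{proof}

\begin{lemma}\label{group}
Consider a group of a balanced team, at distance $d$ from the origin. Let $(c,p)$ be an auxiliary strategy for the constraint of this group, the height $d$ and $e=\sigma^2$, and let $M$ be its miss. Then the group has strategies in the game \eqref{game} such that, for every $v$, one of its members ends within $M$ of the evader.
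\end{lemma}

\begin{proof}
If $d=0$, take $u_n=c$. Otherwise put $h_n=x_{n0}/d$ and choose $\lambda_n\ge0$ with $\sum\lambda_n=1$ and $\sum\lambda_nh_n=0$. Let
\[
x_n(t)=\int_0^tc+g_n(t)h_n,\qquad g_n(0)=d,\qquad
\dot g_n=-(c,h_n)-\sqrt{p^2+(c,h_n)^2}
\]
until $g_n$ vanishes, and let $g_n=0$ afterwards. Then $\|\dot x_n\|^2\le\|c\|^2+p^2$, so these motions are admissible.

Write $g_n=g_n(\theta)$ and $w=\int_0^\theta(v-c)$. Then $y(\theta)-x_n(\theta)=w-g_nh_n$. If some $g_n$ is zero, we are done. Otherwise $0<\bar g:=\sum\lambda_ng_n\le d-\int_0^\theta p$, and
\[
\sum_n\frac{\lambda_n}{g_n}\big(\|w-g_nh_n\|^2-\|w\|^2\big)=\bar g,\qquad
\sum_n\frac{\lambda_n}{g_n}\ge\frac1{\bar g}.
\]
Hence $\|w-g_nh_n\|^2\le\|w\|^2+\bar g^2\le M^2$ for some $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(a) Fix $z$ and $s$ as in \eqref{omega}, and let $e=\sigma^2-\|z\|^2/\theta$. The evader moves with velocity $z/\theta$ until time $\theta-s$. It then chooses a unit vector $h$ orthogonal to $z$ and to the finitely many points $x_n(\theta-s)$, and continues with velocity $z/\theta+\sqrt{e/s}\,h$. Thus
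\[
\|v\|_{L_2}^2=\|z\|^2/\theta+e=\sigma^2,\qquad y(\theta)=z+\sqrt{es}\,h .
\]
Lemma \ref{dash} gives $\Gamma_2\ge\omega$. We noted in Section 2 that $\omega\ge\gamma$.

(b) Let $\omega_0$ be the right-hand side of \eqref{value}. Taking $z=0$ in \eqref{omega} shows that $\omega_0\le\omega$. Let $l>0$ and $l\ge\omega_0$. Apply Lemma \ref{aux} with $e=\sigma^2$ and with one auxiliary pursuer for each group, at the height $\|x_{n0}\|$. By Lemma \ref{group}, at most two groups then guarantee a payoff of at most $l$. Therefore
\[
\Gamma_1\le\omega_0\le\omega\le\Gamma_2\le\Gamma_1 .
\]
The strategy in (a) with $z=0$ and a maximizing $s$ is optimal for the evader. If $\omega>0$, the choice $l=\omega$ gives optimal strategies for the pursuers.

(c) Let $F$ be the given subspace, $r=\sigma\sqrt\theta$ and $\varepsilon=2r/(m^{1/k}-1)$. Let $\omega_F\le\omega$ be the number \eqref{omega} with $z$ restricted to $F$, and fix $l>\omega_F$.

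Choose points $z_1,z_2,\dots$ in $K=\{z\in F:\|z\|\le r\}$ successively. Each is to have minimal norm among the points of $K$ at distance at least $\varepsilon$ from all the previous ones. By a comparison of volumes, the process stops after at most $(1+2r/\varepsilon)^k=m$ points. For any $z\in K$, the first $\nu$ with $\|z-z_\nu\|<\varepsilon$ also satisfies $\|z_\nu\|\le\|z\|$.

Let $v^\perp$ be the projection of $v$ onto $F^\perp$. The $\nu$th copy of the team applies Lemma \ref{aux} in the space $F^\perp$, with
\[
d_n=\|z_\nu-x_{n0}\|,\qquad e_\nu=\sigma^2-\|z_\nu\|^2/\theta .
\]
It plays against $v^\perp$, which it replaces by zero once the energy $e_\nu$ has been used. A pursuer selected by that lemma moves with velocity $c_n$ in $F^\perp$. In $F$ it moves with speed $p_n$ towards $z_\nu$ until it arrives there. This is admissible. The other pursuers stand still.

Given $v$, let $z\in K$ be the projection of $y(\theta)$ onto $F$, and choose $\nu$ as above. Then
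\[
\|v^\perp\|_{L_2}^2\le\sigma^2-\|z\|^2/\theta\le e_\nu ,
\]
so the $\nu$th copy has played against $v^\perp$ itself. One of its members ends within $l$ of $z_\nu+\int_0^\theta v^\perp$, and hence within $l+\varepsilon$ of $y(\theta)$. Together with (a), this gives
\begin{equation}\label{omF}
\omega\le\Gamma_2\le\Gamma_1\le\omega_F+\varepsilon\le\omega+\varepsilon .
\end{equation}

With infinitely many copies, we send the copies of $P_n$ along straight lines to a dense subset of the ball with centre $x_{n0}$ and radius $R_n$. The payoff is then $\min_n(\|y(\theta)-x_{n0}\|-R_n)_+\le\gamma$. Straight motions of the evader give $\Gamma_2\ge\gamma$.
\end{proof}

Letting $m\to\infty$ in \eqref{omF} shows that $\omega=\omega_F$. So in \eqref{omega} it suffices to take $z$ in the span of the initial positions.

The first two examples show that the value can be larger than $\gamma$ and smaller than the value for each group alone.

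\begin{example}\label{ex1}
Let an integral pursuer $P_1$ and a geometric pursuer $P_2$ start at the origin, and let $\sigma/2\le\rho_1<\sigma\le\rho_2\sqrt\theta$. Then $\gamma=0$, and
\[
\mu_1(0,\sigma^2,s)=(\sigma-\rho_1)\sqrt s,\qquad \mu_2(0,\sigma^2,s)=(\sigma\sqrt s-\rho_2s)_+ .
\]
The two functions meet at $\sqrt s=\rho_1/\rho_2$, and the second is nonincreasing from there on. By Theorem \ref{main}(b), the value is
\[
\omega=\frac{\rho_1(\sigma-\rho_1)}{\rho_2}>0 .
\]
The values for $P_1$ alone and for $P_2$ alone are $(\sigma-\rho_1)\sqrt\theta$ and $\sigma^2/(4\rho_2)$.

For instance, let $\theta=\sigma=1$, $\rho_1=1-\varepsilon$ and $\rho_2=1/\varepsilon$, where $0<\varepsilon\le\frac12$. Separately the pursuers achieve $\varepsilon$ and $\varepsilon/4$. Together they achieve $\varepsilon^2(1-\varepsilon)$.

These data satisfy the hypotheses of \cite[Theorem 4.1]{sal}: the pursuers start in a closed half-space with the evader on its boundary, and $\sigma\theta\le\rho_2\theta+\gamma$. The hypotheses and the inequality $\Gamma_2>\gamma$ persist if we shift both pursuers slightly along a line through the origin. They also persist if we add countably many pursuers with the same constraints, far away on that line.
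\end{example}

\begin{example}\label{ex2}
Let $\theta=2$ and $\sigma=5$, and let all pursuers be geometric. One has speed $4$ and starts at the origin. Two have speed $12$ and start at $\pm(24,0,0,\dots)$. Again $\gamma=0$. The functions in \eqref{value} are
\[
(5\sqrt s-4s)_+\qquad\text{and}\qquad\sqrt{144s^2+25s}-12s .
\]
The first is nonincreasing for $s\ge1$, the second is increasing, and both equal $1$ at $s=1$. So the value is $1$. The values for the two groups separately are $25/16$ and $\sqrt{626}-24>1$.
\end{example}

The last example shows that the equality $\Gamma_2=\omega$ does not extend to all finite teams. The evader keeps two nearby targets open and lets an integral pursuer commit itself first.

\begin{example}\label{ex3}
We construct four pursuers for which $\Gamma_2>\omega$. Let $\theta=\sigma=1$. All pursuers start on the first coordinate axis, whose points we identify with real numbers. Let $\rho$ be large and $l=5/(8\rho^3)$. The symbol $o(1)$ refers to $\rho\to\infty$.

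The integral pursuer $P_1$ has $\rho_1=\sqrt2$ and starts at $-1$. The geometric pursuer $P_2$ has speed $\rho$ and starts at
\[
x_{20}=\rho-\frac1{2\rho}+\frac{12}5\,l .
\]
For real $z$ and $\tau=1/s$, write $\mu_n(z,\tau)$ for the term of $P_n$ in \eqref{omega}.

\emph{Two critical targets.} Let $l\le z\le4l$ and $1\le\tau\le9$. For $P_1$, the maximizer in \eqref{mui} satisfies
\[
\frac{(1+z)^2}{(1+\kappa)^2}+\frac{1-z^2}{(1+\kappa\tau)^2}=2 .
\]
Hence $\kappa=z/(1+\tau)+O(l^2)$ and $\mu_1=z/\sqrt{1+\tau}+O(l^2)$. By \eqref{mui}, $\mu_1$ is strictly increasing in $z$ in this range. By \eqref{Sj}, the inequality $\mu_2\le l$ means that
\[
x_{20}-\rho-z\le\sqrt{(l+\rho s)^2-(1-z^2)s}-\rho s .
\]
The right-hand side increases with $z$ and equals $l-\frac1{2\rho}-\frac\tau{8\rho^3}+O(\rho^{-5})$. Thus there are continuous functions $\zeta_1,\zeta_2$ on $[1,9]$ such that, uniformly in $\tau$,
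\begin{align*}
\mu_1\le l\ &\Longleftrightarrow\ z\le\zeta_1(\tau)=l\big(\sqrt{1+\tau}+o(1)\big),\\
\mu_2\le l\ &\Longleftrightarrow\ z\ge\zeta_2(\tau)=l\big((7+\tau)/5+o(1)\big).
\end{align*}
Now $\sqrt{1+\tau}-(7+\tau)/5$ is positive on $(3,8)$ and negative outside $[3,8]$. So there are $\tau_-=3+o(1)$ and $\tau_+=8+o(1)$ such that $\zeta_1\ge\zeta_2$ on $[\tau_-,\tau_+]$, with equality at both ends. The common values there are $z_-=(2+o(1))l$ and $z_+=(3+o(1))l$. At $(z_\pm,\tau_\pm)$ we have $\mu_1=\mu_2=l$.

\emph{An upper bound for $\omega$.} If $z_-\le z\le z_+$, then $\min\{\mu_1,\mu_2\}\le l$ for all $\tau\ge1$. For $\tau\ge\tau_+$ this follows from the monotonicity of $\mu_1$. For $\tau\le\tau_-$ it follows from \eqref{slow}, since $P_2$ is slow. In between it follows from $\zeta_1\ge\zeta_2$.

Add geometric pursuers $P_3$ and $P_4$ of speed $L\ge2$, starting at $z_--l-L$ and $z_++l+L$. For $-1\le z\le z_-$ we have
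\[
\mu_3\le\sqrt{(l+Ls)^2+s}-Ls\le l+\frac1{2L},
\]
and the same bound holds for $\mu_4$ when $z_+\le z\le1$. Since real $z$ suffice in \eqref{omega},
\begin{equation}\label{omup}
\omega\le l+\frac1{2L}.
\end{equation}

\emph{A better evasion.} Let $\kappa_\pm$ be the maximizers for $P_1$ at $(z_\pm,\tau_\pm)$, and let $p_\pm=(1+z_\pm)/(1+\kappa_\pm)$. Then $\kappa_-=(\frac12+o(1))l$ and $\kappa_+=(\frac13+o(1))l$, so $p_+-p_-=(\frac76+o(1))l$.

Until time $\frac12$ the evader moves along the axis with velocity $\bar z=(z_-+z_+)/2$. It then observes the displacement $\xi$ of $P_1$ along the axis and chooses a sign for which
\[
|2\xi-p_\pm|\ge\tfrac12(p_+-p_-)=\big(\tfrac7{12}+o(1)\big)l .
\]
We drop the chosen sign from the notation. The evader changes its velocity along the axis so as to reach $z$ at time $1$. This leaves it the energy
\[
e'=1-z^2-(z-\bar z)^2=1-z^2-\big(\tfrac14+o(1)\big)l^2 .
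\]
It spends $e'$ on a final dash of duration $1/\tau'<\frac12$, where $\tau'=\tau+2\rho^2l^2$. The direction of the dash is orthogonal to the axis and to the positions of the pursuers at its start.

For $P_2$ put $\delta=x_{20}-\rho-z=-(1+o(1))/(2\rho)$. By Lemma \ref{dash}, $P_2$ misses by more than $l$ if
\[
e'+(\delta^2-l^2)\tau'>2\rho(l-\delta).
\]
With $(1-z^2,\tau)$ in place of $(e',\tau')$, the two sides are equal. So the left-hand side exceeds the right-hand side by $(\frac12-\frac14+o(1))l^2>0$.

Let $M$ be the miss of $P_1$. This pursuer has used at least the energy $2\xi^2$ by time $\frac12$. Hence \eqref{LQ} with $t_0=\frac12$ gives
\begin{align*}
2+\frac{M^2}\kappa
&\ge2\xi^2+\frac{(1+z-\xi)^2}{\frac12+\kappa}+\frac{e'}{1+\kappa\tau'}\\
&=\frac{(1+z)^2}{1+\kappa}+\frac{1+\kappa}{1+2\kappa}(2\xi-p)^2+\frac{e'}{1+\kappa\tau'}\\
&\ge2+\frac{l^2}\kappa+\Big(\frac{49}{144}-\frac14+o(1)\Big)l^2 .
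\end{align*}
In the last step we used $\mu_1(z,\tau)=l$ and $\kappa(\tau'-\tau)=o(l^2)$.

Fix $\rho$ large. Both $P_1$ and $P_2$ then miss by more than $l$, with a margin that does not depend on their controls. Since $|\xi|\le1$, the estimates keep a positive margin if the evader moves its target into $(z_-,z_+)$ by a small fixed $\eta>0$ and adjusts $e'$ accordingly. The first coordinates of $P_3$ and $P_4$ then miss that of the evader by at least $l+\eta$. Thus $\Gamma_2\ge l+\eta'$ for some $\eta'>0$ independent of $L$. By \eqref{omup}, $\Gamma_2>\omega$ for large $L$.
\end{example}

{\bf Conclusion.}
Against a finite team in $\ell_2$, an evader with an integral constraint can secure $\omega$, up to an arbitrarily small error, with one well-timed dash. This bound is the value for every balanced team, and it is the limiting value for every finite team as the number of copies grows. Two groups can reach it by dividing the evader's motions according to when the resource is spent, which the attainability domains alone cannot describe. We have not determined the value for general unbalanced teams. By Example \ref{ex3}, a formula for it must take further decisions of the evader into account.

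\end{document}
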